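# The price of edge sampling for Universal Inference on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge sampling divides one observed network into a training network and a held-out network, and has recently been used to bring Universal Inference to network model selection. We ask how much evidence this destroys when the estimator and the splitting fraction are chosen as well as possible. If the null model has $m$ expected edges, the best split retains a fraction $(1+o(1))/\log m$ of the expected log Bayes factor in the worst case. If the estimator is fitted $k$ times on nested training networks, the worst-case fraction is $(1+o(1))\,k(1-m^{-1/k})/\log m$. A logarithmic loss already occurs when testing an Erdős–Rényi model against a two-block model. At the Kesten–Stigum threshold the Bayes factor diverges, yet single-split e-values stay bounded in probability for every estimator and every splitting fraction. When the average degree is well above $n^{1/3}$, their largest expected logarithm tends to $1/4$, and their power at level $0.05$ stays below $0.45$.

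## 1 Introduction

Many questions about a network can be posed as hypothesis tests. A basic example is
$$H_0:\text{Erdős–Rényi model}\quad\text{vs.}\quad H_1:\text{stochastic block model with two blocks}.$$
Yanchenko, Williams and Martin (2026) treat such problems with Universal Inference (Wasserman et al., 2020). They hold out each edge with probability $\gamma$, fit the alternative to the remaining edges, and compute a Poisson likelihood ratio on the held-out edges. They prove that this statistic diverges under well-separated alternatives. They also remark that splitting loses information and that performance depends strongly on $\gamma$.

Some of this loss can be blamed on the estimator or on the choice of $\gamma$. We ask what remains when neither is to blame. *If some test can tell two network models apart, can edge sampling do so too, and with how much evidence?*

Earlier work on the cost of splitting concerns particular estimators in Gaussian or parametric models (Strieder and Drton, 2022; Dunn et al., 2023). On networks, splitting has been used for dimension selection (Chen et al., 2021), post-selection inference (Ancell et al., 2025) and cross-validation (Wang and Wang, 2026). Ding et al. (2025) use it to turn a community recovery algorithm into a test. To our knowledge, the best possible edge-sampling e-value has not been compared with the best possible e-value.

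We show that the loss is a logarithmic factor and find its exact worst-case value for any number of fits. We also show that every e-value can be imitated by an average of edge-sampling e-values, up to a logarithmic root. We then prove that the two-block model suffers a loss of this order, even with bounded degrees. For some larger block models, even averaging $\exp(n^{1/5})$ splits does not remove it.

Section 2 gives background and Section 3 describes the statistics under study. The results are in Section 4, and Section 5 concludes.

## 2 Background

### 2.1 Notation

A network $A$ on $n$ nodes is identified with its edge set and with the indicators $A_e$, where $e$ ranges over the $N=\binom n2$ node pairs. We write $|A|$ for its number of edges. Logarithms are natural, $0^0=1$, and $d(a,b)=a\log(a/b)-a+b$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always sufficiently large.

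### 2.2 Random graph models

Under the null law $\mathbb P_0$, the $A_e$ are independent $\mathsf{Bernoulli}(p_e)$ with $0<p_e<1$, and $m=\sum_ep_e$. The Erdős–Rényi (ER) model has $p_e=p$ for all $e$.

The alternative $\mathbb P$ may be any law on networks. Our main example is the two-block stochastic block model (SBM) with parameters $(p,\mu)$. Its labels $\sigma_i\in\{\pm1\}$ are independent and uniform. Given the labels, edges are independent with probabilities $p(1+\mu x_e)$, where $x_{ij}=\sigma_i\sigma_j$.

### 2.3 E-values

A statistic $E\ge0$ is an e-value if $\mathbb E_0E\le1$, so that rejecting when $E>1/\alpha$ has level $\alpha$. Its *e-power* is $\mathbb E\log E$, computed under $\mathbb P$. The Bayes factor $L=d\mathbb P/d\mathbb P_0$ has the largest e-power (see Grünwald et al., 2024), namely
$$D=\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0).$$
This is our benchmark.

## 3 Methodology

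### 3.1 Procedure

**Step 1: Edge sampling.** Give each pair an independent uniform mark $U_e\in(0,1)$. Let $Y=Y_\gamma=\{e\in A:U_e>\gamma\}$, $Z=A-Y$ and $s=1-\gamma$. Under the null and given $Y$, the variables $Z_e$, $e\notin Y$, are independent Bernoulli with means
$$\pi_e=\frac{\gamma p_e}{1-sp_e}\le p_e .$$

**Step 2: Predict the held-out edges.** Using $Y$ and any estimator, choose a predicted mean $t_e\ge0$ for each $Z_e$ with $e\notin Y$.

**Step 3: Calculate the e-value.** Set
$$E_\gamma(t)=\prod_{e\notin Y}(t_e/\pi_e)^{Z_e}\exp(\pi_e-t_e).\tag{1}$$
Since $1+y\le \exp(y)$, we have $\mathbb E_0(E_\gamma(t)\mid Y)\le1$. This is the Poisson ratio of Yanchenko et al. (2026) with the null conditioned on $Y$, as in data fission (Leiner et al., 2025).

Our impossibility results cover a wider class. Call $E$ a *plug-in e-value* if
$$E\le\prod_{e\notin Y}w_e(Z_e),\qquad (1-\pi_e)w_e(0)+\pi_ew_e(1)=1,$$
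where the functions $w_e\ge0$ are chosen using $Y$ and independent randomness. Any statistic that factorizes over pairs given $Y$ and has $\mathbb E_0(E\mid Y)\le1$ is of this kind. So is any smaller statistic, such as one whose denominator is maximized over a composite null.

**Step 4: Average or refit.** One option is the mean $\bar E_B$ of $B$ plug-in e-values from independent splits, possibly with different $\gamma$.

The other option is to fix $1>\gamma_1>\dots>\gamma_{k+1}\ge0$ and keep the same marks. Stage $j$ is fitted on $Y_{\gamma_j}$ and evaluated on $Y_{\gamma_{j+1}}-Y_{\gamma_j}$, with $\pi_e$ multiplied by $1-\gamma_{j+1}/\gamma_j$. These nested networks form a Markov chain, so the product of the $k$ plug-in e-values is an e-value. We call it a *$k$-fit e-value*. It is the analogue of the running likelihood ratio of Wasserman et al. (2020). A single split has $k=1$ and $\gamma_2=0$.

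### 3.2 Example: Erdős–Rényi vs. stochastic block model

Let $\mathcal L(P\mid Y)=\prod_eP_e^{Y_e}\exp(-P_e)$, and let $\hat P$ be fitted to $Y$. For the ER null, the statistic of Yanchenko et al. (2026) is at most
$$E'=\mathcal L(\gamma\hat P/s\mid Z)\big/\mathcal L(\gamma p\mid Z).$$
Put $q=sp$. Following their calculation, the inequalities $1+y\le \exp(y)$ and $\log y\le y-1$ give
$$\log\mathbb E_0(E'\mid Y)\le-\frac{\gamma}{s(1-q)}\sum_e(Y_e-q)(\hat P_e-q)\le-\frac{\gamma q}{s(1-q)}\log\frac{\mathcal L(\hat P\mid Y)}{\mathcal L(q\mid Y)}.$$
Their statistic is therefore a plug-in e-value whenever $\hat P$ fits $Y$ at least as well as the ER model does. This covers the maximum likelihood SBM. It also covers labels from any clustering algorithm followed by maximum likelihood for the block probabilities.

### 3.3 Hyper-parameter selection

The natural scale for $\gamma$ turns out to be logarithmic. Define
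$$\gamma_0=\frac1{m\log^3n},\qquad T=\log(1/\gamma_0).$$
When averaging, we draw $\log(1/\gamma)$ uniformly from $(0,T)$ for each split. When refitting, we take $\gamma_j=\exp\{-(j-V)T/k\}$ with $V$ uniform on $(0,1)$. Neither choice depends on the alternative.

## 4 Theoretical results

All proofs are in the Supplemental Materials. Let $t_e^*=\mathbb P(Z_e=1\mid Y)$, $E^*_\gamma=E_\gamma(t^*)$ and $G(\gamma)=\mathbb E\log E^*_\gamma$. Let $D(\gamma)$ be the divergence of the alternative law of $Y_\gamma$ from its null law, so $D(0)=D$.

**Proposition 1.** *The predictor $t^*$ maximizes the e-power of (1), and $G(\gamma)/\gamma$ is non-increasing. For every network with $L(A)>0$,*
$$\log L(A)=\int_0^1\mathbb E(\log E_\gamma^*\mid A)\,\frac{d\gamma}\gamma .$$
*Moreover, $D(\gamma)=\int_\gamma^1G(u)\,du/u$.*

Thus $D$ is the area under the graph of $G$ against $\log\gamma$, while a single split collects only its height. Identities of this type are known for Gaussian and Poisson channels (Guo et al., 2005; Atar and Weissman, 2012) and for discrete diffusions (Jeon et al., 2025). The point here is that the integrand is exactly the log of the Poisson split likelihood ratio.

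The next two results need a mild assumption, under which $T=(1+o(1))\log m$.

**A1.** $n^{-2}\le p_e\le1/2$ for all $e$, and $m\ge n/2$.

**Theorem 1.** *Assume A1, and let $G_k$ be the supremum of the e-power over all $k$-fit e-values. Uniformly in $k\ge1$,*
$$\inf_{\mathbb P:\,D\ge1}\frac{G_k}{D}\ \ge\ (1+o(1))\,\frac{k(1-m^{-1/k})}{\log m}.$$
*For the ER null with $p\to0$, equality holds.*

The worst-case price of a single split is therefore a factor of $\log m$. A constant share of the evidence is guaranteed exactly when the number of fits is at least of order $\log m$, and the schedule in Section 3.3 attains the bound. The proof treats refitting as a Riemann sum for an information curve, a view taken for diffusion samplers by Chen, Cong and Li (2025).

A similar guarantee holds network by network.

**Theorem 2.** *Assume A1 and let $F$ be any e-value. There is a predictor $t$, depending on $\gamma$, with the following property. Let $\bar E_B$ average (1) over $B$ splits drawn as in Section 3.3. For every network with $F(A)\ge1$ and $|A|\le m\log n$,*
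$$\bar E_B\ge\tfrac12F(A)^{1/T}$$
*with probability at least $1-\exp\{-cB/(m\log^2n)\}$ over the splits.*

**Corollary 1.** *Under A1, take any test of level $(\alpha/3)^T$. There is a level-$\alpha$ test based on $\bar E_B$, with $B=\lceil m\log^3n\rceil$, that rejects with probability $1-o(1)$ whenever the first test rejects and $|A|\le m\log n$.*

The corollary follows by letting $F$ be $(3/\alpha)^T$ times the indicator of rejection. Edge sampling can thus match any test whose type I error is a sufficiently small power of $1/m$.

The alternative that attains the constant in Theorem 1 is artificial. We next show that the two-block model loses a factor of the same order.

**A2.** The null is ER$(p)$ and the alternative is the SBM$(p,\mu)$, where $p\le1/4$, $0<\mu\le\mu_0$ for a fixed $\mu_0<1$, and $np\mu^2=1-p$.

The last equation is the Kesten–Stigum threshold (see Mossel et al., 2015). Bounded average degree is allowed.

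**Theorem 3.** *Under A2, with constants depending only on $\mu_0$:*

*(a) There is an e-value, valid for all ER models at once, that tends to infinity in probability and has e-power $\frac1{12}\log n+O(1)$.*

*(b) For every $\gamma$, every plug-in e-value satisfies $\mathbb E\log E\le C$ and*
$$\mathbb P(E\ge y)\le C/\sqrt{\log y}\qquad(y>1).$$
*Every $k$-fit e-value has e-power at most $Ck$.*

A consistent test therefore exists, but at small levels no plug-in test is consistent. By a union bound, the same holds for the average of any fixed number of splits. The reason is that the evidence is spread evenly over the scales $n^{-1/3}\ll\gamma\ll1$, and one split sees only one scale. Part (a) serves as the benchmark. It parallels the results of Du and Huang (2026) for the critical Sherrington–Kirkpatrick model.

In denser networks we obtain explicit constants and can treat very many splits.

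**A3.** The null is ER$(p)$. The nodes form $K$ known groups of size $n_0=n/K$. Under the alternative, the groups carry independent copies of the SBM in A2, with $n_0$ in place of $n$, and all other pairs follow the null. Also, $p\to0$ and $n_0^{2/3}p\to\infty$.

**Theorem 4.** *Under A3, $D=(\frac1{12}+o(1))K\log n_0$ and $G_1=(\frac14+o(1))K$. Every average of $B$ plug-in e-values satisfies*
$$\mathbb E\log\bar E_B\le2K+3\log B.$$
*If $K=1$, every plug-in e-value satisfies $\mathbb P(E>20)\le0.45$.*

With $K=1$, this covers all the sparse densities in the power theory of Yanchenko et al. (2026), although our signal is much weaker than theirs. With $p\ge n^{-1/2}$ and $K=n^{1/5}$, averaging $\exp(n^{1/5})$ splits retains only an $O(1/\log n)$ share of the evidence. By Theorem 1, about $\log n$ nested fits retain a constant share.

## 5 Conclusion

We have determined the worst-case cost of edge sampling and shown that the simplest block model test incurs a cost of the same order. No choice of estimator or of $\gamma$ removes it. In the worst case, a budget of model fits is far better spent on nested refitting than on averaging.

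Our positive results concern a specified null and use the predictor $t^*$, which may be expensive to compute. The negative results also apply to any composite null containing the ER model. Two questions remain open: the additional price of a null with many nuisance parameters, and the exact dependence on $B$ in Theorem 4.

# Supplemental Materials

- S1. Proof of Proposition 1 (area formula)
- S2. Proof of Theorem 1 (worst-case price)
- S3. Proof of Theorem 2 (imitating an e-value)
- S4. Proof of Theorem 3 (two-block model)
- S5. Proof of Theorem 4 (denser networks)

## S1 Proof of Proposition 1

Given $Y$, pair $e$ contributes $t_e^*\log(t_e/\pi_e)-t_e+\pi_e$ to the expected logarithm of (1). This is largest at $t_e=t_e^*$, so
$$G(\gamma)=\mathbb E\sum_{e\notin Y}d(t_e^*,\pi_e).\tag{2}$$

Let $\rho_e=\mathbb P(A_e=1\mid Y_{e'},\,e'\ne e)$. Given the other pairs, $Y_e=0$ has probability $1-s\rho_e$, and then $t_e^*=\gamma\rho_e/(1-s\rho_e)$. The function
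$$g_e(\rho)=\frac{1-s\rho}{\gamma}\,d\Big(\frac{\gamma\rho}{1-s\rho},\pi_e\Big)$$
has $g_e(p_e)=g_e'(p_e)=0$ and $g_e''(\rho)=1/\{\rho(1-s\rho)^2\}$. Hence
$$\frac{G(\gamma)}\gamma=\sum_e\mathbb E\int_{p_e}^{\rho_e}\frac{\rho_e-y}{y(1-sy)^2}\,dy.\tag{3}$$
The integral is convex in $\rho_e$ and non-decreasing in $s$, and $\rho_e$ is a martingale as $s$ increases. By Jensen's inequality, $G(\gamma)/\gamma$ is non-increasing in $\gamma$.

For the integral formula, let $Q_y(\gamma)=\sum_{a\supseteq y}\mathbb P(a)\gamma^{|a|-|y|}$, so that $\mathbb P(Y=y)=s^{|y|}Q_y$. On $\{Y=y\}$,
$$t_e^*=\gamma Q_{y+e}/Q_y,\qquad \gamma Q_y'/Q_y=\sum_{e\notin y}t_e^* .$$
The same relations hold under the null with $\pi_e$ in place of $t_e^*$. The log likelihood ratio $\Lambda_\gamma$ of $Y$ therefore satisfies
$$\Lambda_\gamma(y+e)-\Lambda_\gamma(y)=\log\frac{t_e^*}{\pi_e},\qquad\gamma\,\partial_\gamma\Lambda_\gamma(y)=\sum_{e\notin y}(t_e^*-\pi_e).$$

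Fix $A$ with $L(A)>0$ and put $H(\gamma)=\mathbb E(\Lambda_\gamma(Y)\mid A)$. Differentiating the sampling probabilities one edge at a time gives
$$-\gamma H'(\gamma)=\mathbb E\Big[\sum_{e\in Z}\{\Lambda_\gamma(Y+e)-\Lambda_\gamma(Y)\}-\gamma\,\partial_\gamma\Lambda_\gamma(Y)\,\Big|\,A\Big]=\mathbb E(\log E_\gamma^*\mid A).$$
Since $H(1)=0$,
$$H(\gamma)=\int_\gamma^1\mathbb E(\log E_u^*\mid A)\,\frac{du}u.\tag{4}$$
As $\gamma\to0$, the event $Y\ne A$ has probability $O(\gamma)$, and $\Lambda_\gamma(Y)=O(\log(1/\gamma))$ on it. So $H(\gamma)\to\log L(A)$. Averaging (4) over $A$ gives the formula for $D(\gamma)$. $\square$

## S2 Proof of Theorem 1

### Main proof

We use two lemmas.

**Lemma 1.** *Under A1, $\pi_e\ge n^{-5}$ for $\gamma\ge\gamma_0$, and*
$$H(\gamma_0)\ge\log L(A)-\gamma_0(5|A|\log n+2m).$$

**Lemma 2.** *For a given schedule, let $S=\sum_{j\le k}(1-\gamma_{j+1}/\gamma_j)G(\gamma_j)$. Some $k$-fit e-value has e-power $S$. If always $t_e^*,\pi_e\le\bar p<1$, then no $k$-fit e-value with this schedule has e-power above $S/(1-\bar p)$.*

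*Lower bound.* The variational formula for the divergence gives
$$\mathbb E|A|\le D+\log\mathbb E_0\exp(|A|)\le D+2m.$$
By Lemma 1, $D(\gamma_0)\ge(1-o(1))D$ uniformly over $D\ge1$. For the schedule in Section 3.3, the mean of $S$ over $V$ is
$$(1-e^{-T/k})\,\frac kT\int_{\gamma_0}^1G(\gamma)\frac{d\gamma}\gamma\ \ge\ \frac{k(1-m^{-1/k})}{T}\,D(\gamma_0).$$
Some value of $V$ does at least this well.

*Upper bound.* Put
$$\beta=(\log n)^{-1/2},\qquad J=\lfloor\log n\cdot\log(m/\log^3n)\rfloor,\qquad a_j=p^{-1}e^{j/\log n}\log n.$$
Since $\sum_{j\le J}\lceil a_j\rceil=O(N/\log n)$, we can choose disjoint sets $I_1,\dots,I_J$ of pairs with $|I_j|=\lceil a_j\rceil$. Let $X_j(A)=(-1)^{|A\cap I_j|}$, and define $\mathbb P$ by
$$L\propto\prod_{j\le J}(1+\beta X_j).$$
The sets $I_j$ remain independent under $\mathbb P$, and $|\mathbb E_0X_j|=(1-2p)^{|I_j|}\le n^{-2}$. Each set contributes $(1+o(1))\beta^2/2$ to $D$, so
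$$D=(\tfrac12+o(1))\log m.$$

The following estimates are uniform in $\gamma$ and $j$. Let $M_j=|I_j\setminus Y|$ and $u_j=\mathbb E_0(X_j\mid Y)=X_j(Y)(1-2\pi)^{M_j}$. For $e\in I_j\setminus Y$,
$$\frac{t_e^*}\pi=\frac{1-\beta u_j/(1-2\pi)}{1+\beta u_j}=1-(2+o(1))\beta u_j.$$
Outside the sets $I_j$ we have $t_e^*=\pi$. By (2),
$$G(\gamma)\le(2+o(1))\beta^2\sum_j\pi a_j\,\mathbb E\exp(-4\pi M_j).$$

The law of $M_j$ has density $1+o(1)$ with respect to $\mathsf{Binomial}(|I_j|,1-sp)$. Hence $\mathbb E\exp(-4\pi M_j)\le(1+o(1))\exp(-za_j)$, where
$$z=(1-p)(1-e^{-4\pi})=(4+o(1))\pi.$$
It follows that
$$G(\gamma)\le(1+o(1))\frac{\beta^2}2\sum_jza_j\exp(-za_j).$$
The summand is unimodal in $j$, so the sum is at most its integral over $j\in\mathbb R$ plus its maximum. This is at most $\log n+1$. The sum is also at most $zN\le8\gamma m$. Therefore
$$G(\gamma)\le(\tfrac12+o(1))\min(1,\gamma m).$$

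For any schedule, consider $\sum_j(1-\gamma_{j+1}/\gamma_j)\min(1,\gamma_jm)$.

- Stages with $\gamma_j\le1/m$ contribute at most $1$ in total.
- At most one stage crosses $1/m$, and it contributes at most $1$.
- The other stages have $\sum\log(\gamma_j/\gamma_{j+1})\le\log m$. By concavity of $1-e^{-y}$, they contribute at most $k(1-m^{-1/k})$.

The sum is thus at most $\min\{k,\ k(1-m^{-1/k})+2\}$. This is $(1+o(1))k(1-m^{-1/k})$: use the first term if $k\le\sqrt{\log m}$ and the second otherwise. Lemma 2 with $\bar p=2p$ completes the proof. $\square$

### Proof of lemmas

*Proof of Lemma 1.* We have $\pi_e\ge\gamma_0p_e\ge n^{-5}$ and $-\log(1-\pi_e)\le2\gamma p_e$. Also,
$$\exp\Lambda_\gamma(Y)=\mathbb E_0(L\mid Y)\ge L(A)\,\mathbb P_0(A\mid Y)=L(A)\prod_{e\in Z}\pi_e\prod_{e\notin A}(1-\pi_e).$$
Take logarithms and use $\mathbb E(|Z|\mid A)=\gamma|A|$. $\square$

*Proof of Lemma 2.* At stage $j$, let $r=1-\gamma_{j+1}/\gamma_j$. Given the past, a new edge appears at $e$ with probability $a=rt_e^*$ under $\mathbb P$ and $b=r\pi_e$ under $\mathbb P_0$. The Poisson factor with prediction $a$ has expected logarithm $d(a,b)=r\,d(t_e^*,\pi_e)$. Any admissible factor $w_e$ has expected logarithm at most the Bernoulli divergence
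$$\int_b^a\frac{a-y}{y(1-y)}\,dy\le\frac{d(a,b)}{1-\bar p}.$$
Sum over pairs and stages and apply (2). $\square$

## S3 Proof of Theorem 2

We may assume $F\not\equiv0$. Define $\mathbb P$ by $L=F/\mathbb E_0F\ge F$, and use its predictor $t^*$. Fix $A$ as in the statement, and let $E$ be the statistic from one random split. By (4) and Lemma 1,
$$\mathbb E(\log E\mid A)=\frac{H(\gamma_0)}T\ge a:=\frac{\log F(A)-6/\log n}T\ge-1 .$$
Also $\log E\le5|A|\log n+m\le6m\log^2n$.

Put $W=Ee^{-a}$ and $M=6m\log^2n+2$. Then $\min(W,M)\ge1+\log W$, so $\min(W,M)$ has mean at least $1$. By the multiplicative Chernoff bound, the average of $B$ independent copies is below $3/4$ with probability at most $\exp\{-B/(32M)\}$. Finally, $\frac34e^a\ge\frac12F(A)^{1/T}$. $\square$

## S4 Proof of Theorem 3

### Main proof

It is convenient to allow more general observations. Let $\nu$ be a finitely supported law on $[-\mu,\mu]$ with mean zero and moments $c_r$. Given $\sigma$, we observe independent $\theta_e$ with laws $(1+x_e\theta)\,\nu(d\theta)$. Write
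$$c_2=\frac{1-\delta}n,\qquad\tau=\frac{(1-\delta)^2}{n\delta},\qquad\varepsilon=(n\delta^3)^{-1/2},\qquad b=\mathbb E(x_{12}\mid\theta_e,\ e\ne12).$$
Let $\bar b$ be the mean of $x_{12}$ given all observations.

The network $Y$ is the case $\theta_e=\mu(Y_e-q)/(1-q)$ with $q=sp$. Under A2,
$$\delta=\frac\gamma{1-q}\in[\gamma,\tfrac43\gamma],\qquad\frac{d\delta}{d\gamma}=\frac{1-p}{(1-q)^2}.$$
Put $\kappa=\mu q/(1-q)$. Since $\rho_{12}=p(1+\mu b)$, equation (3) becomes
$$\frac{G(\gamma)}\gamma=\frac{n-1}2\,\frac{d\delta}{d\gamma}\,\mathbb E\psi(b),\tag{5}$$
where $\psi(0)=\psi'(0)=0$ and $\psi''(y)=(1+\mu y)^{-1}(1-\kappa y)^{-2}$. On $[-1,1]$ we have $\psi''\ge c$ and $|\psi'''|\le C$.

Lemma 3 below is a form of the information-percolation bound (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Lemma 4 uses the self-avoiding path estimator of Hopkins and Steurer (2017).

**Lemma 3.** *Let $\eta=c_2/(1-\mu^2)$. If $\nu$ is symmetric, one may take $\eta=c_2$ instead. Keep each observed pair independently with probability $\eta$. Then $\mathbb E\{\mathbb E(\sigma_{i_1}\cdots\sigma_{i_r}\mid\theta)^2\}$ is at most the probability that every component of the resulting graph contains an even number of $i_1,\dots,i_r$. Also, $\mathbb E(\bar b-b)^2\le\eta$.*

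Let $\chi$ be the expected size of the component of a given node in ER$(\eta)$. We use the standard bounds (see Janson and Warnke, 2018)
$$\chi\le\frac1{1-n\eta}\ \text{ if }n\eta<1,\qquad\chi\le Cn^{1/3}\ \text{ if }n\eta\le1+n^{-1/3}.\tag{6}$$
Lemma 3 gives $\mathbb Eb^2\le\chi/(n-1)$. For symmetric $\nu$, counting paths of length at least two also gives $\mathbb Eb^2\le\tau$.

**Lemma 4.** *There is a constant $C_0$ such that, if $C_0n^{-1/3}\le\delta<1$, some function $f$ of $(\theta_e)_{e\ne12}$ satisfies*
$$\mathbb E(fb)=\tau(1+O(\varepsilon)),\qquad\mathbb Ef^2=\tau(1+O(\varepsilon)),\qquad\mathbb Ef^4\le C\tau(\delta+\varepsilon).$$

**Lemma 5.** *Under A2, $D\le\frac1{12}\log n+C$.*

*E-power.* Suppose $\delta\ge C_0n^{-1/3}$. We claim that
$$\mathbb E\psi(b)\ge\tfrac12\tau\,(1-C\sqrt{\delta+\varepsilon}).$$
Since $\psi(b)\ge cb^2$, we may assume $\mathbb Eb^2\le C\tau$. Let $\bar f$ be $f$ clipped to $[-1,1]$. The tangent to $\psi$ at $\bar f$ gives
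$$\psi(b)\ge\bar fb-\tfrac12\bar f^2-C\bar f^2(|\bar f|+|b|).$$
The claim follows from $|f-\bar f|\le f^4$, Lemma 4 and Cauchy–Schwarz. By (5),
$$\frac{G(\gamma)}\gamma\ge\frac1{4\delta}\frac{d\delta}{d\gamma}\,(1-C\sqrt{\delta+\varepsilon}).\tag{7}$$

The error $\sqrt{\delta+\varepsilon}$ has bounded integral against $d\delta/\delta$ on $[C_0n^{-1/3},1]$. Let $\Phi(\gamma)=-\frac14\log\max(\gamma,n^{-1/3})$. Integrating (7), and using $G\ge0$ for smaller $\delta$, gives
$$D(\gamma')-D(\gamma)\ge\Phi(\gamma')-\Phi(\gamma)-C\qquad(0\le\gamma'\le\gamma\le1).$$
Now $D(1)=\Phi(1)=0$, and Lemma 5 says that $D(0)\le\Phi(0)+C$. Applying the display on $[0,\gamma]$ and on $[\gamma,1]$ yields
$$D(\gamma)=\Phi(\gamma)+O(1)\quad\text{uniformly in }\gamma.\tag{8}$$
Since $G(\gamma)/\gamma$ is non-increasing,
$$G(\gamma)\le2\{D(\gamma/2)-D(\gamma)\}\le C.$$
Lemma 2 with $\bar p=2p$ gives the e-power bounds in (b).

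*Tail bound.* Condition on any auxiliary randomness. Write
$$\sqrt{w_e(z)}=a_e+v_e\frac{z-\pi}{\sqrt{\pi(1-\pi)}}.$$
Then $a_e^2+v_e^2=1$, so $a_e\le1-v_e^2/2$. Set $v_e=0$ for $e\in Y$. Given $(Y,\sigma)$, the $Z_e$ with $e\notin Y$ are independent with means $\pi(1+\mu x_e)/(1-\kappa x_e)$. Their standardized means are
$$u_e=\omega(x_e+\kappa),\qquad\omega^2=\frac\gamma{n(1-q)^2(1-\kappa^2)^2}.$$
Let $\xi=\langle v,u\rangle/\|v\|$, with $\xi=0$ if $v=0$. Then
$$\mathbb E(\sqrt E\mid Y,\sigma)\le\prod_{e\notin Y}(a_e+v_eu_e)\le\exp\big(\langle v,u\rangle-\tfrac12\|v\|^2\big)\le\exp(\xi^2/2).\tag{9}$$
Since $\omega^2\kappa^2N\le Cp$, there is a symmetric matrix $R$, depending on $Y$, with $\|R\|_F=1$ and
$$|\xi|\le\frac\omega{\sqrt2}\,|\sigma^\top R\sigma|+C\sqrt p.\tag{10}$$

Let $\zeta$ be the sign of $\sigma^\top R\sigma$, and let $(\sigma',\zeta')$ be an independent copy given $Y$. Then
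$$\mathbb E(|\sigma^\top R\sigma|\mid Y)^2\le\|\mathbb E(\zeta\sigma\sigma^\top\mid Y)\|_F^2=\mathbb E\{\zeta\zeta'(\sigma^\top\sigma')^2\mid Y\}\le\|\mathbb E(\sigma\sigma^\top\mid Y)\|_F^2.$$
By Lemma 3, the last term has mean at most $Cn+n^2\mathbb Eb^2$. By (5) and $G\le C$, this is at most $Cn/\gamma$. Hence $\mathbb E|\xi|\le C$. Markov's inequality and (9) give
$$\mathbb P(E\ge y)\le\mathbb E\min\{1,y^{-1/2}\exp(\xi^2/2)\}\le y^{-1/4}+\mathbb P(\xi^2\ge\tfrac12\log y)\le\frac C{\sqrt{\log y}}.\tag{11}$$

*Part (a).* Take $\gamma=0$ and fix $\ell$. As in Banerjee (2018), let $W$ be the sum of $\prod_{e\in\Gamma}\theta_e$ over all cycles $\Gamma$ of length at most $\ell$. Put $\Sigma=\sum_\Gamma n^{-|\Gamma|}$, which tends to $\sum_{j=3}^\ell1/(2j)$.

Under the null, $W$ has mean $0$ and variance $\Sigma$. Under $\mathbb P$, the term for $\Gamma$ has conditional mean $n^{-|\Gamma|}$ given $\sigma$, and second moment at most $2n^{-|\Gamma|}$. Edge-disjoint cycles are therefore uncorrelated. Two distinct cycles that share an edge have a union with more edges than nodes, so such pairs contribute $O_\ell(1/n)$. Thus $W$ has mean $\Sigma$ and variance at most $2\Sigma+o(1)$. Chebyshev's inequality, with $\ell\to\infty$ slowly, gives a consistent test. Hence $L\to\infty$ in probability.

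To remove the dependence of validity on $p$, let $L_c=\mathbb E_0(L\mid|A|)$. All ER models have the same law given $|A|$, so $L/L_c$ is an e-value for each of them. Since $\mathbb E(1/L_c)\le1$ and (8) holds, it suffices to prove $0\le\mathbb E\log L_c\le2$. This expectation is the divergence between the two laws of $|A|$.

Fix $\sigma$. Randomly permuting $(x_e)$ over the pairs does not change the law of $|A|$. Under $\mathbb P_0$, the likelihood ratio of the permuted model has second moment
$$\mathbb E\prod_e(1+x_ex_e'/n)\le\mathbb E\exp(\langle x,x'\rangle/n)\le\exp\Big\{\frac{(\sum_ex_e)^2}{nN}+1\Big\},$$
where $x'$ is a uniform permutation of $x$. The last step applies the bound of Hoeffding (1963) to $\sum_{e:x_e=1}x'_e$: a centered sum of at most $N$ signs drawn without replacement has log moment generating function at most $Nt^2/2$.

A divergence is at most the logarithm of this second moment. Convexity of the divergence and $\mathbb E(\sum_ex_e)^2=N$ now give $\mathbb E\log L_c\le1+1/n$. $\square$

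### Proof of lemmas

*Proof of Lemma 3.* Condition on all observations except the one at $e$, and let $y$ be the conditional mean of $x_e$. Observing $\theta_e$ changes this mean to $(y+\theta_e)/(1+y\theta_e)$, which has variance
$$(1-y^2)\int\frac{\theta^2(1-y^2)}{1+y\theta}\,\nu(d\theta)\le\eta(1-y^2).$$
In general this holds because $(1-y^2)(1-\mu^2)\le(1-|y|\mu)^2\le1-|y|\mu$. For symmetric $\nu$, the denominator may be replaced by $1-y^2\theta^2\ge1-y^2$. This proves the last assertion.

Revealing $x_e$ with probability $\eta$, and nothing otherwise, gives variance exactly $\eta(1-y^2)$. The mean of any function of $\sigma$ given $x_e$ is affine in $x_e$. Replacing $\theta_e$ by this new observation therefore cannot decrease the second moment of that function's posterior mean.

Make this replacement at every observed pair. The posterior mean of $\sigma_{i_1}\cdots\sigma_{i_r}$ is then $\pm1$ on the stated event and $0$ otherwise. $\square$

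*Proof of Lemma 4.* Let $\ell=\lceil\varepsilon^{-1/3}/\delta\rceil+1$, so that $\ell^3/n\le27\varepsilon$ and $(1-\delta)^{\ell-1}=O(\varepsilon)$. Let $f=\sum_\Gamma\prod_{e\in\Gamma}\theta_e$, summed over self-avoiding paths from $1$ to $2$ with $2\le|\Gamma|\le\ell$. Since $\mathbb E(\theta_e^r\mid\sigma)=c_r+c_{r+1}x_e$,
$$\mathbb E(fb)=\mathbb E(fx_{12})=\sum_\Gamma c_2^{|\Gamma|}=\tau\{1-(1-\delta)^{\ell-1}\}\{1+O(\ell^2/n)\}.$$

For $r\in\{2,4\}$, expand $\mathbb Ef^r$ over $r$-tuples of paths. Suppose their union $U$ has a cycle space of dimension $j$. A product of distinct $x_e$ has nonzero mean only if its edges form an element of this space. Since $|c_i|\le c_2$ for all $i\ge1$, the tuple contributes at most $2^jc_2^{|U|}$ in absolute value. If $j=0$, the paths coincide and contribute $c_r^{|\Gamma|}$.

If $j\ge1$, then $U$ arises from the first path by attaching $j$ further paths, one at a time, each with both ends at existing nodes and with new interior nodes. Each attachment has total weight at most
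$$(4\ell)^2\sum_{i\le\ell}n^{i-1}c_2^i\le16\ell^3/n.$$
Any two paths from $1$ to $2$ in $U$ differ by an element of the cycle space, so the remaining paths of the tuple can be chosen in at most $8^j$ ways. Hence, for $C_0$ large,
$$\Big|\mathbb Ef^r-\sum_\Gamma c_r^{|\Gamma|}\Big|\le\tau\sum_{j\ge1}(256\,\ell^3/n)^j\le C\varepsilon\tau.$$
Finally, $c_4\le\mu^2c_2$ gives $\sum_\Gamma c_4^{|\Gamma|}\le\tau\delta/(1-\mu^2)$. $\square$

*Proof of Lemma 5.* Lemma 3 is sharp only for symmetric $\nu$, so we first symmetrize by an interpolation in the style of Franz and Leone (2003).

Let $\mathcal D(\nu)$ be the divergence of the law of $(\theta_e)$ from $\nu^{\otimes N}$, and let
$$h(y)=(1+y)\log(1+y)-y=\sum_{r\ge2}\frac{(-y)^r}{r(r-1)}.$$
By the chain rule, the observation at pair $12$ adds $\mathbb E\int h(b\theta)\,\nu(d\theta)$ to the divergence of the others. This is linear in the law used at that pair. Along $\nu_u=(1-u)\nu_0+u\nu_1$ we therefore have
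$$\frac d{du}\mathcal D(\nu_u)=N\,\mathbb E\int h(b\theta)\,(\nu_1-\nu_0)(d\theta),\tag{12}$$
where $b$ is computed under $\nu_u$.

First let $\nu_0$ be the law for the full network, with moments $c_r$, and let $\nu_1=\tilde\nu$ be its symmetrization. Since $p\le1/2$, we have $0\le c_r\le\mu^{r-2}/n$ for $r\ge2$. The derivative (12) equals
$$N\sum_{r\ge3\text{ odd}}\frac{c_r\,\mathbb Eb^r}{r(r-1)}.$$
The matrix $\mathbb E(\sigma\sigma^\top\mid\theta)$ is positive semidefinite, and so is its entrywise $r$th power. Summing the entries gives $\mathbb E\bar b^r\ge-1/(n-1)$. As $b$ is a conditional mean of $\bar b$, Taylor's theorem and Lemma 3 give
$$|\mathbb E\bar b^r-\mathbb Eb^r|\le Cr(r-1)/n.$$
The derivative is thus at least $-C$, and $D\le\mathcal D(\tilde\nu)+C$.

Next let $\nu_0$ be the point mass at $0$ and let $\nu_1=\tilde\nu$. Then $\nu_u$ is symmetric with $\delta=1-u$, and (12) is at most $\frac n2\mathbb E(b^2/2+b^4)$.

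For $\delta\le C_0n^{-1/3}$, this is at most $Cn^{1/3}$ by (6), so that range contributes $O(1)$. For larger $\delta$, Lemma 4 and $\mathbb Eb^2\le\tau$ give $\mathbb E(b-f)^2\le C\varepsilon\tau$. Since
$$b^4\le8\bar f^4+8(b-\bar f)^4\le8f^4+32(b-f)^2,$$
we obtain $\mathbb Eb^4\le C\tau(\delta+\varepsilon)$. Therefore
$$\mathcal D(\tilde\nu)\le C+\int_{C_0n^{-1/3}}^1\frac{1+C(\delta+\varepsilon)}{4\delta}\,d\delta\le\frac{\log n}{12}+C.\qquad\square$$

## S5 Proof of Theorem 4

Both $D$ and $G$ add over independent groups, so the formula for $D$ follows from (8). We now work within one group and write $n$ for $n_0$.

*E-power.* By A3, $\mu^2=o(n^{-1/3})$. Take $n\eta=(1-\delta)/(1-\mu^2)$ in Lemma 3. If $\gamma\ge\mu n^{-1/6}$, the first bound in (6) gives $\gamma\chi\le\gamma/(\gamma-\mu^2)=1+o(1)$. Otherwise the second bound gives $\gamma\chi=o(1)$. Hence
$$\sup_\gamma\gamma\chi\le1+o(1).\tag{13}$$
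Here $\psi(b)=(1+o(1))b^2/2$ and $d\delta/d\gamma=1+o(1)$. So (5) gives
$$G(\gamma)\le(1+o(1))\gamma\chi/4\le\tfrac14+o(1).$$
Inequality (7) at $\gamma=n^{-1/6}$ gives the matching lower bound. The formula for $G_1$ follows from Lemma 2.

*Moments.* For any $R$ depending on $Y$ with $\|R\|_F=1$, Cauchy–Schwarz gives
$$\mathbb E\{(\sigma^\top R\sigma)^{2j}\mid Y\}\le M_j(Y):=\|\mathbb E(\sigma^{\otimes4j}\mid Y)\|_F.$$
If every component of a graph contains an even number of $4j$ given indices, they can be joined in pairs by edge-disjoint paths: take a pairing of minimum total length. By the inequality of van den Berg and Kesten (1985), the probability of edge-disjoint connections is at most the product of their probabilities. Summing Lemma 3 over indices and pairings gives
$$\mathbb EM_j^2\le(4j-1)!!\,(n\chi)^{2j}.$$
Induction shows that $(4j-1)!!\le4^j\{(2j-1)!!\}^2$, and (13) gives $\omega^2n\chi\le1+o(1)$. Therefore
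$$(\omega^2/2)^j\,\mathbb EM_j\le(1+o(1))^j\,2^{-j}\sqrt{(4j-1)!!}\le(1+o(1))^j(2j-1)!!.\tag{14}$$

*Power.* Let $K=1$. By (10) and (14) with $j=1$, we have $\mathbb E\xi^2\le\sqrt3/2+o(1)$. Convexity of the exponential gives, for $z\ge0$,
$$\min\{1,\sqrt\alpha\,e^{z/2}\}\le\sqrt\alpha+\frac{(1-\sqrt\alpha)\,z}{\log(1/\alpha)}.$$
With $\alpha=0.05$, the first inequality in (11) yields $\mathbb P(E>20)\le0.449+o(1)$.

*Averaging.* By (10), $\xi^2\le(1+o(1))\,\omega^2(\sigma^\top R\sigma)^2/2+o(1)$. Expanding the exponential, $\mathbb E\{\exp(\xi^2/4)\mid Y\}$ is bounded by a series $\Psi(Y)$ in the $M_j(Y)$ that does not depend on $R$. By (14),
$$\mathbb E\Psi\le(1+o(1))\sum_{j\ge0}\frac{(2j-1)!!}{j!}\Big(\frac{1+o(1)}4\Big)^j=\sqrt2+o(1)\le\frac32 .$$

Now return to $K$ groups. Pairs between groups have $u_e=0$. Applying (9) group by group, and then Jensen's inequality,
$$\mathbb E(E^{1/4}\mid Y,\sigma)\le\prod_{g=1}^K\exp(\xi_g^2/4).$$
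Given $Y$, the labels of different groups are independent, and the posterior of group $g$ depends only on its own subnetwork $Y^{(g)}$. Hence $\mathbb E(E^{1/4}\mid Y)\le\prod_g\Psi(Y^{(g)})$, even if the estimator uses all of $Y$. These subnetworks are independent, so $\mathbb EE^{1/4}\le(3/2)^K$ for every $\gamma$.

Finally, $\bar E_B^{1/4}\le B^{-1/4}\sum_{i\le B}E_i^{1/4}$. By Jensen's inequality,
$$\mathbb E\log\bar E_B\le4\log\{B^{3/4}(3/2)^K\}\le2K+3\log B.\qquad\square$$
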